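# Rounding Costs Only an Additive Delay in Iterative Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative load balancing of indivisible tokens on $n$ nodes. Matched nodes split their tokens evenly, and an odd token goes to a random endpoint. Previous work shows that this process reaches discrepancy $3$ within a constant factor of the worst-case spectral bound for divisible load.

We compare the discrete process with the continuous process itself, for every initial load and at any given time. With high probability, the discrete maximum load is the ceiling of the continuous maximum load, up to any fixed error $\varepsilon>0$ in the latter and an additive shift in time. The same holds for the minimum and the floor. The shift is $O(\log^2 n)$ periods for every connected balancing circuit, and $O(\log^2 n)$ rounds for standard random matchings on every connected regular graph. These bounds depend on neither the spectral gap nor the load. In particular, discrepancy $2$ is reached within this delay after the continuous discrepancy drops to $1/2$.

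For i.i.d. matchings with edge probabilities $\Theta(p)$, we determine the order of the delay on every connected graph of bounded degree. For failure probability $n^{-2}$ it is $\Theta(\rho\log(n)/p)$, where $\rho$ is the largest effective resistance between a node and the complement of a set of at most $\log n$ nodes containing it.

## 1 Introduction

In iterative load balancing, the nodes of a network repeatedly even out their loads with their neighbors. Progress is measured by the *discrepancy*, the maximum load minus the minimum load. If load is divisible, the process is linear and Markov chain theory describes it accurately. If load consists of tokens, every exchange has to be rounded, and the process is no longer linear.

Rabani, Sinclair and Wanka [13] emphasized the problem of relating the two processes quantitatively. For matchings with randomized rounding, the strongest answer so far is due to Berenbrink, Elsässer, Friedetzky, Hosseinpour, Kaaser, Kling and Sauerwald [2]. They reduce an initial discrepancy $K$ to $3$ in $O(\widetilde\tau(K))$ rounds. Here $\widetilde\tau(K)$ is the spectral bound for the continuous process, that is, $\log(Kn)$ times its relaxation time.

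Such a result compares the discrete process with an upper bound, which can be far from the true continuous time. If $K=o(n)$ tokens start on one node of a cycle, the continuous process needs $\Theta(K^2)$ rounds, while $\widetilde\tau(K)=\Theta(n^2\log n)$. Even where the spectral bound is tight, the analysis lets the whole network mix several more times after the continuous process has finished. This leaves a sharper question.

**Question.** Run both processes from the same initial load with the same matchings. How long does the discrete process lag behind, and which property of the network determines the lag?

**Our Results.** The lag is additive, and it is controlled by sets of $O(\log n)$ nodes. Write $X^{(t)}$ and $\xi^{(t)}$ for the discrete and continuous load vectors after round $t$.

**Theorem** (simplified version of Theorem 2.3 and Corollary 2.4)**.** *Fix $\varepsilon\in(0,1]$ and let $n$ be large. Consider a connected balancing circuit of period $\Delta$. There is $s=O(\Delta\log^2 n)$ such that for every initial load and every $t\ge s$, with probability at least $1-2n^{-2}$,*
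$$\big\lceil \max \xi^{(t+s)}-\varepsilon\big\rceil\;\le\;\max X^{(t)}\;\le\;\big\lceil \max \xi^{(t-s)}+\varepsilon\big\rceil ,$$
*and symmetrically for the minimum. For random matchings on a connected $d$-regular graph with edge probabilities $\Omega(1/d)$, the same holds with $s=O(\log^2 n)$.*

So the discrete maximum falls to an integer $b$ between the times at which the continuous maximum passes $b+\varepsilon$ and $b-\varepsilon$, up to $s$ rounds. Estimates for these continuous times that are much larger than $s$ carry over with their leading constants.

Let $T_{\mathrm{cont}}$ be the first round in which the continuous discrepancy, on the given input, is at most $1/2$. Then the discrete discrepancy is at most $2$ in round $T_{\mathrm{cont}}+s$. One can also choose $s=O(\widetilde\tau(K))$. This answers the closing question of [2], whether $3$ can be lowered to $2$, for the three concrete models studied there. Discrepancy $1$ requires $\Omega(n)$ rounds in the worst case (see [11] and [2, Section 4]).

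We also prove a matching lower bound for i.i.d. matchings with comparable edge probabilities, on every connected graph of bounded degree (Theorem 2.6). For example, with constant edge probabilities and failure probability $n^{-2}$, the optimal delay is:

- $\Theta(\log^2 n)$ on the cycle;
- $\Theta(\log n\log\log n)$ on the two-dimensional torus;
- $\Theta(\log n)$ on tori of fixed higher dimension and on bounded-degree expanders.

| Reference | Rounds | Discrepancy | Circuits |
|---|---|---|---|
| [13] | $O(\widetilde\tau(K))$ | $O(\widetilde\tau(n))$ | all |
| [15] | $T_{\mathrm{cont}}$ | $O(\sqrt{\log n})$ | all |
| [15] | $O(\widetilde\tau(K))$ | $O(1)$ | $\Delta=O(1)$ |
| [2] | $O(\widetilde\tau(K))$ | $3$ | all |
| Corollary 2.5 | $T_{\mathrm{cont}}+O(\min\{\Delta\log^2 n,\ \widetilde\tau(1)\})$ | $2$ | all |

*Table 1: Results for connected balancing circuits of period $\Delta$. The first row uses deterministic rounding. The others hold with probability $1-o(1)$.*

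### 1.1 Related Work

Rabani et al. [13] bound the accumulated error of deterministic rounding, and Friedrich and Sauerwald [7] show that randomized rounding does much better. Sauerwald and Sun [15] prove that the deviation from the continuous process is $O(\sqrt{\log n})$ for every matching sequence. They also obtain constant discrepancy in $O(\widetilde\tau(K))$ rounds, for random matchings on regular graphs and for circuits of constant period. The paper [2] removes these restrictions and lowers the constant to $3$. Cai and Sauerwald [5] study random inputs, on which the continuous process is fast. Their discrepancy bounds contain an additive $\sqrt{\log n}$ caused by rounding.

For diffusion on $d$-regular graphs, the randomized protocol of [1] is known to reach discrepancy $O(d^2\sqrt{\log n})$ within the spectral bound [15]. A different protocol reaches $O(\sqrt{d\log n})$ [16]. Certain deterministic schemes reach $O(d)$ after an additional time that grows with the inverse spectral gap [3].

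Tokens above a given level and vacancies below it behave like two species that annihilate on contact. For independent walks on $\mathbb Z^d$ with unequal Poisson densities, Bramson and Lebowitz [4] show that the minority density decays exponentially in $\sqrt t$, $t/\log t$ and $t$ for $d=1$, $d=2$ and $d\ge3$. Our delays on tori correspond to these three rates. On finite graphs, [14] bounds extinction times in terms of the relaxation time.

**Road Map.** Section 2 defines the model and states the results. Section 3 outlines the analysis, and Section 4 lists open problems. Sections 5–7 develop the upper bound and Section 8 the lower bound. Section 9 combines them. Standard tools are collected in the appendix.

## 2 Model and Main Results

Let $V$ be a set of $n\ge2$ nodes. Loads are row vectors, weight vectors are column vectors, and $\langle a,x\rangle:=\sum_v a_vx_v$. We write $\|\cdot\|$ for the Euclidean norm, $e_v$ for the unit vector at $v$, and $y_+:=\max\{y,0\}$. Logarithms are natural, and $\operatorname{disc}(x):=\max x-\min x$.

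### 2.1 Process Definition

In round $t$ the nodes are partitioned into *blocks*. A matching is the case in which every block is an edge or a single node. Larger blocks are needed only for diffusion. We write $\mathbf M^{(t)}$ both for the partition and for its matrix, whose entry $(u,v)$ is $1/|B|$ if $u,v$ lie in the same block $B$, and $0$ otherwise. Put $\mathbf M^{[t_1,t_2]}:=\mathbf M^{(t_1)}\cdots\mathbf M^{(t_2)}$.

Both processes start from $x^{(0)}\in\mathbb Z^V$, whose average is $\overline x$. The continuous process is $\xi^{(t)}:=x^{(0)}\mathbf M^{[1,t]}$.

> **Discrete process** (round $t$, block $B$ with total load $m$). Every node of $B$ receives $\lfloor m/|B|\rfloor$ tokens. A uniformly random subset of $m \bmod |B|$ nodes receives one more. Fresh randomness is used for every block and round.

In both processes the maximum never increases and the minimum never decreases. The process $-X^{(t)}$ is a discrete process started from $-x^{(0)}$, so statements about maxima give statements about minima.

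### 2.2 Properties of Matchings

A *schedule* is a sequence of independent, possibly deterministic, partitions, chosen independently of the loads and the rounding. We use the following examples.

- A deterministic schedule is *$\Delta$-connected* if, for every $\emptyset\ne S\subsetneq V$, any $\Delta$ consecutive rounds contain a block meeting both $S$ and $V\setminus S$.
- A *connected balancing circuit* repeats $\Delta$ matchings whose union is connected. It is $\Delta$-connected. Let $\lambda$ be the second largest eigenvalue of $\mathbf M^{[1,\Delta]}(\mathbf M^{[1,\Delta]})^{\mathsf T}$ and put $t_{\mathrm{rel}}:=\Delta/(1-\lambda)$.
- In the *random matching model* on a connected graph $G=(V,E)$, every edge belongs to each matching with probability at least $p$. The *asynchronous model* picks one uniform edge per round, so $p=1/|E|$. Let $d_{\min}$ be the minimum degree and $\mu$ the second smallest Laplacian eigenvalue of $G$. Put $t_{\mathrm{rel}}:=2/(p\mu)$.

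In the last two cases, $\widetilde\tau(K):=t_{\mathrm{rel}}\log(Kn)$ is the spectral bound of [2], up to a constant factor.

We need only one property of a schedule: it wears down concentrated vectors. For a product $\mathbf N$ of round matrices, define the *dissipation*
$$D(a,\mathbf N):=\|a\|^2-\|\mathbf Na\|^2\ge0 .$$
For a single round, $D(a,\mathbf M)=\sum_v(a_v-(\mathbf Ma)_v)^2$.

**Definition 2.1.** An *$R$-peak* is a vector $a\in[0,1]^V$ with $\|a\|_\infty=1$ and $\|a\|_1\le R$. Let $\tau\in\mathbb N$ and $\sigma,\eta\in(0,1]$. A schedule is *$(\tau,\sigma,\eta)$-dissipative at scale $R$* if, for all $t\ge0$ and all $R$-peaks $a$,
$$\mathbf E\big[\min\{\sigma,\ D(a,\mathbf M^{[t+1,t+\tau]})\}\big]\ge\sigma\eta .$$

**Definition 2.2.** For $1\le r<n$, the *local resistance* of a connected graph is
$$\rho(r):=\max\Big\{1,\ \max_{u\in S,\ |S|\le r}\mathcal R_{\mathrm{eff}}(u,V\setminus S)\Big\},$$
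where every edge has unit resistance.

### 2.3 Main Results

**Theorem 2.3.** *Let $0<\varepsilon\le1$ and $R:=8\log(n)/\varepsilon^2$, and assume $R\le n/4$. Consider a schedule that is $(\tau,\sigma,\eta)$-dissipative at scale $R$, and an integer $s\ge\tau\lceil 6R/(\sigma\eta)\rceil$. For every $x^{(0)}\in\mathbb Z^V$ and $t\ge0$, the following hold together with probability at least $1-n^{-2}$:*
$$\max X^{(t+s)}\le\lceil\max\xi^{(t)}+\varepsilon\rceil,\qquad \min X^{(t+s)}\ge\lfloor\min\xi^{(t)}-\varepsilon\rfloor,\tag{2.1}$$
$$\max X^{(t)}\ge\lceil\max\xi^{(t+s)}-\varepsilon\rceil,\qquad \min X^{(t)}\le\lfloor\min\xi^{(t+s)}+\varepsilon\rfloor.\tag{2.2}$$
*In (2.1), $t$ may also be a finite stopping time of the schedule.*

**Application to Circuits and Random Matchings.**

**Corollary 2.4.** *For $\varepsilon$ and $R$ as in Theorem 2.3, its conclusion holds with*

1. *$s=O(\Delta\log^2(n)/\varepsilon^4)$ for $\Delta$-connected schedules;*
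2. *$s=O(\rho(2R)\log(n)/(p\varepsilon^2))$ for random matchings;*
3. *$s=O(\log^2(n)/(p\,d_{\min}\varepsilon^4))$ for random matchings;*
4. *$s=O(t_{\mathrm{rel}}\log(n)/\varepsilon^2)$ for connected balancing circuits and for random matchings.*

*The constants are absolute. For fixed $\varepsilon$, the second bound is $O(\rho(\log n)\log(n)/p)$.*

**Corollary 2.5.** *In these models, let $s(\varepsilon)$ be any applicable delay from Corollary 2.4, and let $n$ be large.*

1. *With probability at least $1-n^{-2}$, the discrepancy in round $T_{\mathrm{cont}}+s(1/4)$ is at most $2$.*
2. *Suppose $\overline x$ has distance at least $2\varepsilon$ from $\mathbb Z$. With probability at least $1-n^{-2}$, the discrepancy is $1$ at most $s(\varepsilon)$ rounds after all continuous loads come within $\varepsilon$ of $\overline x$.*
3. *For connected circuits and random matchings, an initial discrepancy $K\ge1$ is reduced to at most $2$ in $O(\widetilde\tau(K))$ rounds with probability $1-O(1/n)$.*

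The second bound of Corollary 2.4 is optimal in the following sense.

**Theorem 2.6.** *Fix integers $d,k\ge2$ and a real $\kappa\ge1$. There is $c>0$ such that the following holds for large $n$. Let $G$ be connected with maximum degree at most $d$. Let the matchings be i.i.d., with all edge probabilities in $[p,\kappa p]$. Then there are $x^{(0)}\in\{0,\dots,k\}^V$ and $t\ge c\,\rho(\log n)\log(n)/p$ with*
$$\mathbf{Pr}\big[\max\xi^{(t)}\le\tfrac12\ \text{ and }\ \max X^{(2t)}=k\big]\ge n^{-1/2}.$$

Take $k=3$ and fix $\varepsilon\in(0,1]$. Under these assumptions, the least $s$ for which (2.1) holds with probability $1-n^{-2}$, for all $x^{(0)}$ and $t$, is therefore $\Theta(\rho(\log n)\log(n)/p)$. Since $k$ is arbitrary, tolerating a larger constant error does not change this order.

**Application to Random Inputs.**

**Corollary 2.7.** *Let the initial loads be i.i.d. in $\{0,\dots,K\}$, where $K\ge1$ and $512K^2\log n\le n$. Every $\Delta$-connected schedule reaches discrepancy at most $2$ in $O(\Delta K^4\log^2 n)$ rounds with probability at least $1-2n^{-2}$.*

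**Application to Diffusion.** In the protocol of [1], each node of a $d$-regular graph divides its tokens as evenly as possible among itself and its neighbors. The recipients of the leftover tokens are drawn uniformly without replacement. The continuous version sends exactly a $1/(d+1)$ fraction to each.

**Corollary 2.8.** *Let $G$ be connected and $d$-regular, with $n$ large. If continuous diffusion has discrepancy at most $(d+1)/2$ after $t$ steps, then the protocol of [1] has discrepancy at most $2(d+1)$ after $t+O(\log^2 n)$ steps, with probability at least $1-n^{-2}$.*

### 2.4 Comparison with Earlier Techniques

Two ingredients come from [15, 2]. One is to control rounding errors by the drop of a quadratic potential along a weight vector that evolves backwards in time. The other is to follow a high token and bound the load it encounters by a weighted sum of loads.

In [2], the token is inspected at the end of each epoch, and global mixing is needed between phases. Here the weight vector is reset to $1$ along the token's entire trajectory. One exponential moment then covers all rounds and all heights, and no global mixing is needed. The total mass of this vector is an analogue of the expected range that governs survival among moving traps (see [6]).

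## 3 An Outline of the Analysis

Suppose all continuous loads in round $t$ are at most $b-\varepsilon$, where $b$ is an integer. We split the load above $b$ in round $t+s$ according to the trajectory $\gamma$ along which it arrived. For fixed $\gamma$, let $a_w$ be the probability that a random walk from $w$ meets $\gamma$. We call $\sum_wa_w$ the *capacity* of $\gamma$.

The sum $\sum_wa_w(X_w-b)$ starts with mean at most $-\varepsilon\operatorname{cap}(\gamma)$. It cannot drift upwards while $\gamma$ carries load above $b$, and it ends positive if such load survives. Its fluctuations have variance $O(\operatorname{cap}(\gamma))$. Survival therefore has probability exponentially small in $\varepsilon^2\operatorname{cap}(\gamma)$ (Lemma 6.2).

Capacity grows at the rate at which the schedule dissipates peaks (Lemma 6.4). Capacity $O(\log n)$ suffices for a union bound, so only peaks of mass $O(\log n)$ matter. This is why the delay is local.

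For the lower bound we build a staircase of height $k$ along the voltage of a small set with large resistance. Neighboring loads differ by at most one, so balancing only swaps them. A variational argument shows that some such staircase is likely enough to outlive its continuous counterpart (Section 8).

## 4 Summary and Open Problems

The extreme discrete loads are the rounded extreme continuous loads, up to an error $\varepsilon$ and an additive delay. Three questions remain.

- We do not know the optimal dependence on $\varepsilon$ as $\varepsilon\to0$.
- The lower bound covers i.i.d. matchings on graphs of bounded degree. It would be interesting to characterize the delay for unbounded degrees and for individual circuits.
- Our hypothesis differs from the abstract notion of good sequences in [2]. We make no claim about that class beyond the concrete models above.

## 5 Concentration Results

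**Lemma 5.1.** *Fix the schedule. Let $B$ be a block of round $i$, let $a\in\mathbb R^V$, and let $\overline a$ be the average of $a$ on $B$. Conditionally on the first $i-1$ rounds,*
$$\mathbf E\Big[\exp\Big(\sum_{v\in B}a_vX_v^{(i)}\Big)\Big]\le\exp\Big(\overline a\sum_{v\in B}X_v^{(i-1)}+\frac14\sum_{v\in B}(a_v-\overline a)^2\Big).$$

*Proof.* Put $c_v:=a_v-\overline a$. Let $I_v$ indicate that $v$ receives an extra token. The $I_v$ have a common mean, and $\sum_{v\in B}c_v=0$. Hence
$$\sum_{v\in B}a_vX_v^{(i)}=\overline a\sum_{v\in B}X_v^{(i-1)}+\sum_{v\in B}c_v(I_v-\mathbf E[I_v]).$$
Split the last sum into $Z_++Z_-$ according to the sign of $c_v$. By the Cauchy–Schwarz inequality and Lemma A.1,
$$\mathbf E[e^{Z_++Z_-}]\le\big(\mathbf E[e^{2Z_+}]\,\mathbf E[e^{2Z_-}]\big)^{1/2}\le\exp\Big(\frac12\sum_{v\in B}\frac{(2c_v)^2}{8}\Big).\qquad\square$$

For matchings, the next lemma is the Hoeffding bound of [2, Section 5], up to the constant.

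**Lemma 5.2.** *Fix the schedule. For all $t\ge0$, $a\in\mathbb R^V\setminus\{0\}$ and $z>0$,*
$$\mathbf E\big[e^{\langle a,X^{(t)}-\xi^{(t)}\rangle}\big]\le e^{\|a\|^2/4}\qquad\text{and}\qquad\mathbf{Pr}\big[\langle a,X^{(t)}-\xi^{(t)}\rangle\ge z\big]\le e^{-z^2/\|a\|^2}.$$

*Proof.* The blocks of a round are rounded independently. Lemma 5.1 therefore gives
$$\mathbf E\big[e^{\langle a,X^{(t)}\rangle}\big]\le e^{D(a,\mathbf M^{(t)})/4}\,\mathbf E\big[e^{\langle\mathbf M^{(t)}a,X^{(t-1)}\rangle}\big].$$
Iterate down to round $0$. The dissipations telescope to at most $\|a\|^2$, and $\langle\mathbf M^{[1,t]}a,x^{(0)}\rangle=\langle a,\xi^{(t)}\rangle$. For the tail bound, apply the first statement to $2za/\|a\|^2$ and use Markov's inequality. $\square$

## 6 Removing the Load Above a Level

### 6.1 The Capacity of a Trajectory

**Definition 6.1.** Fix the schedule, rounds $t<T$ and a node $v$. A *trajectory* is a sequence $\gamma=(\gamma_t,\dots,\gamma_T)$ with $\gamma_T=v$ such that, for $t<i\le T$, the nodes $\gamma_{i-1}$ and $\gamma_i$ lie in a common block $B_i$ of round $i$. The *backward walk* chooses $\gamma_{i-1}$ uniformly from $B_i$. It produces $\gamma$ with probability $\pi(\gamma):=\prod_i|B_i|^{-1}$.

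The *weights* of $\gamma$ are $a^{(T)}:=e_v$ and
$$a_w^{(i-1)}:=\begin{cases}1&\text{if }w\in B_i,\\ (\mathbf M^{(i)}a^{(i)})_w&\text{otherwise.}\end{cases}$$
Its *capacity* is $\operatorname{cap}(\gamma):=\|a^{(t)}\|_1$.

By construction, $a^{(i)}\in[0,1]^V$, $a^{(i)}_{\gamma_i}=1$, and $a^{(i-1)}\ge\mathbf M^{(i)}a^{(i)}$ entrywise. We measure the growth of the weights by
$$\Phi(a):=\sum_w\big(1-(1-a_w)^2\big)=2\|a\|_1-\|a\|^2 .$$
This function is increasing in each coordinate on $[0,1]^V$.

**Lemma 6.2 (Key Lemma).** *Fix the schedule, rounds $t<T$ and a node $v$. Let $b\in\mathbb Z$ and $\varepsilon>0$ satisfy $\max\xi^{(t)}\le b-\varepsilon$. Then*
$$\mathbf E\big[(X_v^{(T)}-b)_+\big]\le\frac1\varepsilon\sum_\gamma\pi(\gamma)\exp\Big(-\frac{\varepsilon^2}{2}\operatorname{cap}(\gamma)\Big).$$

*Proof.* Write $Y_w^{(i)}:=X_w^{(i)}-b$.

**Step 1: Splitting the load over trajectories.** For a node $w$ in a block $B$ of round $i$, put
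$$F_i(w):=|B|\cdot\frac{(Y_w^{(i)})_+}{\sum_{u\in B}(Y_u^{(i-1)})_+},$$
with $F_i(w):=0$ if the denominator vanishes. In that case the numerator vanishes too.

After the round, the integers $Y_u^{(i)}$ with $u\in B$ differ by at most one. So they are all nonnegative or all nonpositive. This has two consequences. First,
$$F_i(w)>0\quad\Longrightarrow\quad Y_u^{(i)}\ge0\ \text{ for all }u\in B.\tag{6.1}$$
Second, $\sum_{u\in B}(Y_u^{(i)})_+=\big(\sum_{u\in B}Y_u^{(i-1)}\big)_+$, and hence $\sum_{w\in B}F_i(w)\le|B|$. Let $\mathbf E_{i-1}$ denote expectation conditional on the first $i-1$ rounds. The nodes of $B$ are treated symmetrically, so
$$\mathbf E_{i-1}[F_i(w)]\le1.\tag{6.2}$$
Unfolding the definition of $F_i$ from round $T$ down to round $t+1$ gives
$$(Y_v^{(T)})_+=\sum_\gamma\pi(\gamma)\,(Y_{\gamma_t}^{(t)})_+\prod_{i=t+1}^TF_i(\gamma_i).\tag{6.3}$$

**Step 2: One round along a fixed trajectory.** Fix $\gamma$, so that its weights are deterministic. For $t\le i\le T$ let
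$$Q_i:=(Y_{\gamma_t}^{(t)})_+\cdot\prod_{j=t+1}^iF_j(\gamma_j)\cdot\exp\big(\varepsilon\langle a^{(i)},Y^{(i)}\rangle\big).$$
If $F_T(v)>0$, then $\langle a^{(T)},Y^{(T)}\rangle=Y_v^{(T)}>0$. So the term of $\gamma$ in (6.3) is at most $\pi(\gamma)Q_T$.

Consider round $i$. If $F_i(\gamma_i)>0$, then (6.1) and $a^{(i)}\le1$ give
$$\sum_{u\in B_i}a_u^{(i)}Y_u^{(i)}\le\sum_{u\in B_i}Y_u^{(i)}=\sum_{u\in B_i}a_u^{(i-1)}Y_u^{(i-1)}.$$
Together with (6.2), this yields
$$\mathbf E_{i-1}\Big[F_i(\gamma_i)\exp\Big(\varepsilon\sum_{u\in B_i}a_u^{(i)}Y_u^{(i)}\Big)\Big]\le\exp\Big(\varepsilon\sum_{u\in B_i}a_u^{(i-1)}Y_u^{(i-1)}\Big).$$
To every other block we apply Lemma 5.1, which is unaffected by subtracting $b$ from all loads. The blocks are conditionally independent, so
$$\mathbf E_{i-1}[Q_i]\le e^{\varepsilon^2D_i/4}Q_{i-1},\qquad D_i:=\sum_{w\notin B_i}\Big((a_w^{(i)})^2-(a_w^{(i-1)})^2\Big).$$

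**Step 3: Adding up the variances.** The total weight outside $B_i$ is the same in $a^{(i)}$ and $a^{(i-1)}$. Hence
$$\Phi(a^{(i-1)})-\Phi(a^{(i)})=D_i+\sum_{u\in B_i}(1-a_u^{(i)})^2\ge D_i .$$
Write $a:=a^{(t)}$ and $C:=\operatorname{cap}(\gamma)$. Since $\Phi(e_v)=1$, we get $\sum_iD_i\le2C-\|a\|^2-1$. Therefore
$$\mathbf E[Q_T]\le\exp\Big(\frac{\varepsilon^2}{4}\big(2C-\|a\|^2-1\big)\Big)\mathbf E[Q_t].\tag{6.4}$$

**Step 4: The first $t$ rounds.** Let $a':=a+e_{\gamma_t}$. Since $a_{\gamma_t}=1$, we have $\|a'\|_1=C+1$ and $\|a'\|^2=\|a\|^2+3$. We use $y_+\le e^{\varepsilon y}/\varepsilon$, then Lemma 5.2 and the assumption on $\xi^{(t)}$:
$$\mathbf E[Q_t]\le\frac1\varepsilon\,\mathbf E\big[e^{\varepsilon\langle a',Y^{(t)}\rangle}\big]\le\frac1\varepsilon\exp\Big(-\varepsilon^2(C+1)+\frac{\varepsilon^2}{4}\big(\|a\|^2+3\big)\Big).$$
With (6.4), this gives $\mathbf E[Q_T]\le\varepsilon^{-1}e^{-\varepsilon^2(C+1)/2}$. Summing over $\gamma$ in (6.3) completes the proof. $\square$

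### 6.2 Growth of the Capacity

The schedule is now random again.

**Lemma 6.3.** *Let the schedule be $(\tau,\sigma,\eta)$-dissipative at scale $R$. Let each of $\mathbf N_1,\dots,\mathbf N_m$ be the matrix of a fixed window of $\tau$ consecutive rounds. Let $(\mathfrak F_j)$ be a filtration such that $\mathbf N_j$ is $\mathfrak F_j$-measurable and independent of $\mathfrak F_{j-1}$. Let $a_j$ be an $\mathfrak F_j$-measurable vector. Then, for all $z>0$,*
$$\mathbf{Pr}\Big[a_0,\dots,a_{m-1}\text{ are $R$-peaks and }\sum_{j=1}^mD(a_{j-1},\mathbf N_j)\le z\Big]\le\exp\Big(\frac z\sigma-\frac{\eta m}2\Big).$$

*Proof.* Let $Z_j:=\min\{1,D(a_{j-1},\mathbf N_j)/\sigma\}$ if $a_{j-1}$ is an $R$-peak, and $Z_j:=1$ otherwise. Then $\mathbf E[Z_j\mid\mathfrak F_{j-1}]\ge\eta$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbf E[e^{-\sum_jZ_j}]\le e^{-\eta m/2}$. The event in the lemma implies $\sum_jZ_j\le z/\sigma$, and Markov's inequality finishes the proof. $\square$

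**Lemma 6.4.** *Let the schedule be $(\tau,\sigma,\eta)$-dissipative at scale $R$. Let $m:=\lceil6R/(\sigma\eta)\rceil$ and $T:=t+m\tau$. For every node $v$:*

1. *the backward walk from $v$ satisfies $\mathbf{Pr}[\operatorname{cap}(\gamma)<R]\le e^{-R}$, where the probability is over the schedule and the walk;*
2. *$\mathbf{Pr}\big[\|\mathbf M^{[t+1,T]}e_v\|^2>1/R\big]\le e^{-R}$.*

*Proof.* Let $\mathbf N_j:=\mathbf M^{[T-j\tau+1,\,T-(j-1)\tau]}$. Let $\mathfrak F_j$ reveal the partitions and the steps of the backward walk in rounds $T-j\tau+1,\dots,T$. For $z=2R$, the bound in Lemma 6.3 is at most $e^{-R/\sigma}\le e^{-R}$. We show that each of the two events implies an event of that form.

For the first statement, let $a_j:=a^{(T-j\tau)}$. Then $a_j\ge\mathbf N_ja_{j-1}$ entrywise. So $\|a_j\|_1$ is non-decreasing in $j$, and
$$\Phi(a_j)\ge\Phi(\mathbf N_ja_{j-1})=\Phi(a_{j-1})+D(a_{j-1},\mathbf N_j).$$
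If $\operatorname{cap}(\gamma)<R$, then all $a_j$ are $R$-peaks, and the dissipations sum to at most $\Phi(a_m)\le2R$.

For the second statement we use a Nash-type argument. Let $q_0:=e_v$, $q_j:=\mathbf N_jq_{j-1}$ and $a_j:=q_j/\|q_j\|_\infty$. Each $q_j$ is stochastic, so $\|q_j\|^2\le\|q_j\|_\infty$. Hence
$$\frac1{\|q_j\|^2}-\frac1{\|q_{j-1}\|^2}\ge\frac{\|q_{j-1}\|^2-\|q_j\|^2}{\|q_{j-1}\|^4}\ge D(a_{j-1},\mathbf N_j).$$
If $\|q_m\|^2>1/R$, then $\|q_j\|_\infty>1/R$ for all $j$. So all $a_j$ are $R$-peaks, and the dissipations sum to at most $R$. $\square$

## 7 Dissipation in the Concrete Models

On a graph, write $\mathcal E(a):=\sum_{\{u,v\}\in E}(a_u-a_v)^2$.

**Lemma 7.1.** *Let $1\le R\le n/4$. The following schedules are dissipative at scale $R$ with the stated parameters $(\tau,\sigma,\eta)$:*

1. *$\Delta$-connected schedules, with $(\Delta,\frac1{16R},1)$;*
2. *connected balancing circuits, with $(2\Delta,\frac{1-\lambda}2,1)$;*
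3. *random matchings, with $(1,\frac1{8\rho(2R)},p)$;*
4. *random matchings, with $(1,\frac12,\frac{p\mu}2)$;*
5. *random matchings with $d_{\min}\ge4R$, with $(1,\frac18,\frac{p\,d_{\min}}2)$.*

*Proof.* Let $a$ be an $R$-peak and $S:=\{w:a_w>1/2\}$. Then $1\le|S|<2R$. The average $\overline a$ of $a$ is at most $1/4$, so $\operatorname{Var}(a):=\sum_w(a_w-\overline a)^2\ge1/2$.

**First statement.** We use the sorting argument of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [12]. Number the nodes so that $a_1\ge\dots\ge a_n$, and put $g_j:=a_j-a_{j+1}$. Then $\sum_{j\le|S|}g_j\ge1/2$.

Apply the rounds of the window to $a$ one at a time. The total dissipation is a sum over their blocks. A block contributes at least half the squared difference between its largest and smallest current entries.

For each $j\le|S|$, take the first applied round that has a block meeting both $\{1,\dots,j\}$ and its complement, and assign $j$ to one such block. Before that round, the first $j$ entries are at least $a_j$ and the others are at most $a_{j+1}$. So if a nonempty set $J$ is assigned to a block, the block has two entries that differ by at least $a_{\min J}-a_{\max J+1}\ge\sum_{j\in J}g_j$. The dissipation is therefore at least
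$$\frac12\sum_{j\le|S|}g_j^2\ge\frac1{8|S|}\ge\frac1{16R}.$$

**Second statement.** A window of $2\Delta$ rounds contains the factor $\mathbf M^{[1,\Delta]}$, which multiplies $\operatorname{Var}$ by at most $\lambda$. No other factor increases $\operatorname{Var}$. The dissipation equals the drop in $\operatorname{Var}$, so it is at least $(1-\lambda)/2$.

**Third and fourth statements.** For a matching $\mathbf M$,
$$D:=D(a,\mathbf M)=\frac12\sum_{\{u,v\}\in\mathbf M}(a_u-a_v)^2,$$
so $\mathbf E[D]\ge p\,\mathcal E(a)/2$. If a number $W$ is at least $\sigma$ and always at least $D$, then $\min\{\sigma,D\}\ge\sigma D/W$.

The function $g:=(2a-1)_+$ attains the value $1$ and vanishes outside $S$. By Lemma A.2, $\mathcal E(a)\ge\mathcal E(g)/4\ge1/(4\rho(2R))$. Taking $W=\mathcal E(a)/2$ proves the third statement. Taking $W=\operatorname{Var}(a)$ and using $\mathcal E(a)\ge\mu\operatorname{Var}(a)$ proves the fourth.

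**Fifth statement.** A node $u$ with $a_u=1$ has at least $d_{\min}/2$ neighbors outside $S$. The events that $u$ is matched to these neighbors are disjoint, and each of them gives $D\ge1/8$. $\square$

## 8 Discrete Loads That Outlive Continuous Loads

Throughout this section the matchings are i.i.d. with edge probabilities in $[p,\kappa p]$, and $k\ge2$ is an integer. We first show that a small continuous pile flattens with very high probability.

**Lemma 8.1.** *Let $1\le r\le n/(8k)$, and let $x^{(0)}\in\{0,\dots,k\}^V$ have at most $r$ nonzero entries. Then*
$$\mathbf{Pr}\big[\max\xi^{(t)}>\tfrac12\big]\le\exp\big(32k^2r\rho(4kr)-pt/2\big).$$

*Proof.* We may assume $x^{(0)}\ne0$. Let $a_j$ be the transpose of $\xi^{(j)}/\|\xi^{(j)}\|_\infty$, and let $\mathbf N_j:=\mathbf M^{(j)}$, which is symmetric. If $\max\xi^{(t)}>1/2$, then $a_0,\dots,a_{t-1}$ are $2kr$-peaks, and
$$\sum_{j=1}^tD(a_{j-1},\mathbf N_j)\le4\sum_{j=1}^t\big(\|\xi^{(j-1)}\|^2-\|\xi^{(j)}\|^2\big)\le4k^2r .$$
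Apply Lemma 6.3 with the parameters of Lemma 7.1(3). $\square$

This probability decays at rate $p/2$. A suitable discrete pile decays only at rate $O(p/\rho(r))$. The proof uses a product test function with a slowly varying profile, a familiar device for exclusion processes (see [9]).

**Lemma 8.2.** *Let $1\le r<n$ and suppose $\rho:=\rho(r)\ge10\kappa k^2$. For every $T\ge1$ there is $x^{(0)}\in\{0,\dots,k\}^V$ with at most $r$ nonzero entries such that*
$$\mathbf{Pr}\big[\max X^{(T)}=k\big]\ge\exp\big(-10\kappa k^2pT/\rho\big).$$

*Proof.* Choose $u\in S$ with $|S|\le r$ and $\mathcal R_{\mathrm{eff}}(u,V\setminus S)=\rho$. Let $g$ be the voltage from Lemma A.2.

**The staircase.** Define $H:[0,1]\to[0,k]$ to equal $j$ within distance $1/(4k)$ of $j/k$, for $j=0,\dots,k$, and to be linear in between. Put $h_v:=H(g_v)$. Then $h_u=k$, and $h$ vanishes outside $S$. Since $H$ is $2k$-Lipschitz, $\mathcal E(h)\le4k^2/\rho$.

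Along an edge, $g$ changes by at most $1/\rho\le1/(2k)$, which is the length of an inner plateau of $H$. So the two values of $h$ on any edge lie in a common interval $[j,j+1]$ with $j\in\{0,\dots,k-1\}$. Let
$$A:=\big\{y\in\mathbb Z^V:\ y_v\in\{\lfloor h_v\rfloor,\lceil h_v\rceil\}\text{ for all }v\big\}.$$
Every $y\in A$ has maximum $k$, vanishes outside $S$, and changes by at most one along each edge. From such a state, a round swaps the loads of each matched pair independently with probability $1/2$.

Let $\mathbf S_e$ be the permutation matrix on $\{0,\dots,k\}^V$ that swaps the loads on edge $e$. Let $\mathbf Q$ be the restriction to $A\times A$ of
$$\mathbf E\Big[\prod_{e\in\mathbf M^{(1)}}\frac{\mathbf I+\mathbf S_e}2\Big].$$
The matrix $\mathbf Q$ is symmetric and nonnegative. In its $T$-th power, the sum of row $y$ is the probability that the process started at $y$ stays in $A$ for $T$ rounds.

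**The test function.** For $h_v\in[j,j+1]$, define a unit vector in $\mathbb R^{\{0,\dots,k\}}$ by
$$\psi_v:=\cos\big(\tfrac\pi2(h_v-j)\big)\,e_j+\sin\big(\tfrac\pi2(h_v-j)\big)\,e_{j+1}.$$
For integral $h_v$ this does not depend on the choice of $j$. On each edge $\{v,w\}$ we have $\langle\psi_v,\psi_w\rangle=\cos(\frac\pi2(h_v-h_w))$. The function $f(y):=\prod_v\psi_v(y_v)$ is a unit vector supported on $A$. The edges of a matching are disjoint, so
$$\langle f,\mathbf Qf\rangle=\mathbf E\Big[\prod_{\{v,w\}\in\mathbf M^{(1)}}\frac{1+\langle\psi_v,\psi_w\rangle^2}2\Big]\ge1-\kappa p\,\frac{\pi^2}8\,\mathcal E(h)\ge1-\frac{5\kappa k^2p}\rho .$$
The right-hand side is thus a lower bound on the spectral radius of $\mathbf Q$. The spectral radius of a nonnegative matrix is at most its largest row sum. Hence some row of the $T$-th power of $\mathbf Q$ has sum at least $(1-5\kappa k^2p/\rho)^T$. Take the corresponding state as $x^{(0)}$, and use $1-z\ge e^{-2z}$ for $0\le z\le1/2$. $\square$

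## 9 Proofs of the Main Results

*Proof of Theorem 2.3.* By monotonicity of the extreme loads, we may assume $s=\tau\lceil6R/(\sigma\eta)\rceil$. Put $T:=t+s$.

For (2.1), condition on the partitions of the first $t$ rounds. This fixes $b:=\lceil\max\xi^{(t)}+\varepsilon\rceil$ and does not affect later partitions. Apply Lemma 6.2 to each realization of the later partitions, and average using Lemma 6.4(1). For every node $v$,
$$\mathbf{Pr}[X_v^{(T)}>b]\le\frac1\varepsilon\big(e^{-\varepsilon^2R/2}+e^{-R}\big)\le\frac2{\varepsilon n^4}.$$
The bound holds for every outcome of the first $t$ partitions, so it also holds when $t$ is a stopping time.

For (2.2), let $q:=\mathbf M^{[t+1,T]}e_v$. This vector is stochastic, so
$$\max X^{(t)}\ge\langle q,X^{(t)}\rangle=\xi_v^{(T)}+\langle q,X^{(t)}-\xi^{(t)}\rangle .$$
By Lemma 6.4(2), and by Lemma 5.2 applied to $-q$ given the schedule, the last term is below $-\varepsilon$ with probability at most $e^{-R}+e^{-\varepsilon^2R}\le2n^{-8}$. The ceiling in (2.2) follows because $\max X^{(t)}$ is an integer.

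The statements about minima follow by negating the loads. The total failure probability is at most $4/(\varepsilon n^3)+4n^{-7}\le8/(\varepsilon n^3)$. This is at most $n^{-2}$, because $R\le n/4$ implies $8/\varepsilon\le n$. $\square$

*Proof of Corollary 2.4.* Insert the parameters of Lemma 7.1 into $s=\tau\lceil6R/(\sigma\eta)\rceil$. Statement (1) of that lemma gives the first bound, statement (3) gives the second, and statements (2) and (4) give the fourth.

For the third bound, use statement (5) if $d_{\min}\ge4R$. Otherwise Lemma A.3 gives $\rho(2R)\le6R/d_{\min}+1\le10R/d_{\min}$, and we use statement (3). For fixed $\varepsilon$, Lemma A.3 also gives $\rho(2R)=O(\rho(\log n))$. $\square$

*Proof of Corollary 2.5.* Apply (2.1) at the stopping time $T_{\mathrm{cont}}$ with $\varepsilon=1/4$. The discrete discrepancy is then an integer strictly smaller than $\frac12+2\varepsilon+2=3$. In the second statement, (2.1) places all loads in $\{\lfloor\overline x\rfloor,\lceil\overline x\rceil\}$.

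For the third statement, the standard spectral estimates give $T_{\mathrm{cont}}=O(\widetilde\tau(K))$ with probability at least $1-1/n$ (see [13] and [15, Theorem 2.9], as restated in [2]). By Corollary 2.4(4), we may also take $s(1/4)=O(\widetilde\tau(K))$. $\square$

*Proof of Theorem 2.6.* By Lemma A.3 there is $C=C(k)\ge1$ such that $\rho(4kr)\le C\rho(r)$ whenever $1\le r\le\log n$ and $n$ is large. Put
$$\beta:=\frac1{100\kappa k^2},\qquad r:=\frac{\beta\log n}{128k^2C},\qquad\rho:=\rho(r).$$
The same lemma gives $\rho(\log n)=O(\rho)$.

**Case 1: $\rho\ge4/\beta$.** Let $t:=\lceil\beta\rho\log(n)/p\rceil$, and take $x^{(0)}$ from Lemma 8.2 with $T=2t$. Then
$$\mathbf{Pr}[\max X^{(2t)}=k]\ge\exp(-20\kappa k^2pt/\rho)\ge n^{-1/5}/e .$$
By Lemma 8.1,
$$\mathbf{Pr}[\max\xi^{(t)}>\tfrac12]\le\exp\big(\tfrac14\beta\rho\log n-\tfrac12\beta\rho\log n\big)\le1/n .$$
For large $n$, the difference of the two bounds is at least $n^{-1/2}$.

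**Case 2: $\rho<4/\beta$.** Now $\rho(\log n)=O(1)$, so we need only $t=\Omega(\log(n)/p)$. Fix a node $u$ and let $x_v^{(0)}:=(k-\operatorname{dist}(u,v))_+$. This vector has at most $d^k$ nonzero entries. At most $m:=d^{k+1}$ edges join unequal loads, and those loads differ by one. Let $t:=\lceil\log(n)/(20\kappa mp)\rceil$.

By Lemma 8.1 and the bound $\rho(4kd^k)\le4kd^k$, we have $\max\xi^{(t)}\le1/2$ with probability $1-o(1)$. By Markov's inequality, with probability at least $1/2$ the edges with unequal initial loads are used at most $4\kappa mpt\le\frac15\log n+4\kappa m$ times in the first $2t$ rounds. So with probability at least $1/3$ the schedule has both properties.

Fix such a schedule. While the load vector equals $x^{(0)}$, each use of one of these edges leaves it unchanged with probability $1/2$, and no other edge changes it. Hence $X^{(2t)}=x^{(0)}$ with probability $\Omega(n^{-1/5})$. $\square$

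*Proof of Corollary 2.7.* Let $R':=32K^2\log n$. By Lemmas 7.1(1) and 6.4(2), there is $t=O(\Delta K^4\log^2n)$ with $\|\mathbf M^{[1,t]}e_v\|^2\le1/R'$ for all $v$. This holds surely, because the schedule is deterministic and the failure probability is below one.

By Hoeffding's inequality, $\xi_v^{(t)}$ deviates from the expected initial load by more than $1/4$ with probability at most $2e^{-R'/(8K^2)}=2n^{-4}$. So $\operatorname{disc}(\xi^{(t)})\le1/2$ with probability at least $1-2n^{-3}$. Now apply (2.1) with $\varepsilon=1/4$ and the delay of Corollary 2.4(1). $\square$

*Proof of Corollary 2.8.* We run the block process on the $n(d+1)$ ordered pairs $(u,v)$ with $v=u$ or $\{u,v\}\in E$. The block of $u$ consists of the pairs $(u,\cdot)$ in odd rounds and of the pairs $(\cdot,u)$ in even rounds. This schedule is $2$-connected. Initially, put the tokens of $u$ on $(u,u)$.

After an odd round, the pair $(u,v)$ holds what $u$ sends to $v$. After an even round, it holds what $v$ sends to $u$. So the load of $u$ after $i$ diffusion steps is the total load of its block in round $i+1$, in both the discrete and the continuous process.

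By assumption, the continuous loads of the pairs have discrepancy at most $1/2$ after round $t+1$. By Corollary 2.5(1), their discrete loads have discrepancy at most $2$ after $O(\log^2n)$ further rounds, with probability at least $1-n^{-2}$. Each node load is a sum of $d+1$ of these. $\square$

## Appendix A: Standard Tools

**Lemma A.1.** *Let $(I_v)_{v\in B}$ be the indicators of a uniformly random subset of $B$ of fixed size. If the numbers $c_v$ are all nonnegative or all nonpositive, then*
$$\mathbf E\Big[\exp\Big(\sum_vc_v(I_v-\mathbf E[I_v])\Big)\Big]\le\exp\Big(\frac18\sum_vc_v^2\Big).$$

*Proof.* The indicators are negatively associated [8], so the expectation is at most the product of the individual expectations. Hoeffding's lemma bounds each factor by $e^{c_v^2/8}$. $\square$

**Lemma A.2** (see [10, Chapter 2])**.** *Let $G$ be connected, let $u\in S\subsetneq V$, and let $\mathcal R:=\mathcal R_{\mathrm{eff}}(u,V\setminus S)$. Then $\mathcal R\le\operatorname{dist}(u,V\setminus S)$, and*
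$$1/\mathcal R=\min\{\mathcal E(g):\ g_u=1,\ g=0\text{ outside }S\}.$$
*The minimizer, called the voltage, takes values in $[0,1]$. It changes by at most $1/\mathcal R$ along each edge, since no edge carries more than the total current.*

**Lemma A.3.** *The function $\rho$ is non-decreasing, and $\rho(r)\le\min\{r,\ 3r/d_{\min}+1\}$. If $2r<n$, then $\rho(2r)\le64\rho(r)$.*

*Proof.* Monotonicity is immediate. Let $u_0,\dots,u_\ell$ be a shortest path from $u$ to $V\setminus S$. Then $\ell\le|S|$. All neighbors of $u_0,\dots,u_{\ell-2}$ lie in $S$, and no node is adjacent to more than three nodes of a shortest path. So $(\ell-1)d_{\min}\le3|S|$. The upper bounds now follow from Lemma A.2.

For the last statement we may assume $\rho(2r)>64$. Let $g$ be a voltage attaining $\rho(2r)$. One of the sets $\{g>1/2\}$ and $\{0<g<1/2\}$ has at most $r$ nodes. In the first case put $g':=(2g-1)_+$. In the second put $g':=(\min\{1,\,8g,\,4-8g\})_+$.

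In both cases $g'$ is supported on at most $r$ nodes, and $\mathcal E(g')\le64/\rho(2r)$. It also attains the value $1$. In the second case this is because $g$ passes from $1$ to $0$ in steps of at most $1/64$, and so takes a value in $[1/8,3/8]$. Lemma A.2 gives $\rho(r)\ge\rho(2r)/64$. $\square$
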